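# A Short Proof of the Center Distance Bound for Two-Level Diameter Constrained Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a tree of diameter at most $D$ with a subtree $T'$ of diameter at most $D'<D$. Gouveia, Leitner and Ljubić based their models for two-level diameter constrained spanning trees on the fact that $T$ and $T'$ have centers, relative to these bounds, at distance at most $\lfloor D/2\rfloor-\lceil D'/2\rceil$. We derive this from one short lemma that covers all parities of $D$ and $D'$ at once and allows the center of $T$ to be prescribed. The same lemma gives their characterization of closest non-coinciding centers. As is implicit in the original proof, the center of $T'$ may lie in $T$ outside $T'$. We show that this cannot always be avoided, and that $T'$ can be enlarged to contain its center without exceeding diameter $D'$.

**Keywords** Tree centers · Diameter constraints · Spanning trees · Steiner trees

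**Mathematics Subject Classification** 05C05 · 05C12 · 90C27

## 1 Introduction and Motivation

Let $G=(V,E)$ be a graph with edge costs, let $P\subseteq V$ be a nonempty set of *primary* nodes, and let $D>D'>1$ be integers. The *Two-Level Diameter Constrained Spanning Tree Problem* (2-DMSTP) of Gouveia, Leitner and Ljubić [3] asks for a cheapest spanning tree in which any two nodes are at most $D$ edges apart and any two primary nodes are at most $D'$ edges apart. A feasible solution is thus a pair $(T,T')$, where $T$ is a spanning tree of diameter at most $D$ and $T'\subseteq T$ is a Steiner tree for $P$ of diameter at most $D'$.

Each tree has a center, which is a node or an edge according to the parity of its diameter bound. The main theorem of [3], its Proposition 1, says that the two centers can be chosen at distance at most $\lfloor D/2\rfloor-\lceil D'/2\rceil$. This bound determines the depth of the three-dimensional layered graph used there to solve the problem.

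**Our Contribution** The proof in [3] has two stages. The first finds a center of $T'$ with small eccentricity in $T$, by an extremal choice and two arguments by contradiction (Lemma 2a). The second walks from there to a center of $T$ (Lemma 2b). This is carried out for even $D$ and $D'$, and the other parities are covered by three more lemmas whose proofs are omitted.

We simplify the argument in two ways.

(a) We walk in the opposite direction. A center of $T$ is within $D/2$ of every node of $T'$ by definition, so the first stage disappears. Moreover, any center of $T$ will do.

(b) We represent an edge by its midpoint. A walk of length $D'/2$ from a node then ends at a node or at an edge exactly as the parity of $D'$ requires, so the four cases become one.

What remains is a single lemma, which also proves that centers exist and yields Proposition 2 of [3]. The proofs rely on no cited result.

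**Outline of the Paper** After discussing earlier work, we prove the bound in Section 2.1. Sections 2.2 and 2.3 are not needed for that proof. They treat closest pairs of centers and the question of whether $T'$ contains its center.

### 1.1 Related Literature

Centers of trees go back to Jordan [6], and Gouveia and Magnanti [4] used them to model diameter constraints. The only earlier proof of the two-level bound that we know is the one in [3]. Our numbering and comments refer to the technical report, and we have not compared it with the journal version.

The ingredients of our proof are classical. Points inside edges are standard in location theory; see Handler [5], who finds the center of a tree by means of farthest nodes. Choosing a farthest node and stepping back by the covering radius is the usual greedy step for covering a tree by balls; see Meir and Moon [8], Slater [9], and Kariv and Hakimi [7]. Lemma 2b of [3] uses this step too.

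Our lemma is also close to two more general results. One is the set of separation conditions of Francis et al. [2] for distance constraints on continuous trees. The other is the formula "eccentricity equals radius plus distance to the center" for node subsets of Helly graphs; see Dragan et al. [1, Theorem 1]. A proof through either would depend on that theory and would still have to place each center at a node or an edge as required. Our contribution is the observation that the greedy step alone, taken as in (a) and (b), proves the whole theorem.

## 2 Graph Theoretical Properties of the Two Centers

**Notation and Definitions.** Fix a feasible solution $(T,T')$, where $T$ has at least one edge, and let $V'$ be the node set of $T'$. There are two *kinds* of *points* in $T$: nodes and midpoints of edges. We identify each edge with its midpoint. The path between points $x$ and $y$ is written $[x,y]$ and its length $|xy|$, each half-edge counting $1/2$. Thus $|xy|$ is a multiple of $1/2$, and it is an integer exactly when $x$ and $y$ are of the same kind. Since paths in a tree are unique, any three points satisfy

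$$[x,w]\subseteq[x,u]\cup[u,w]. \tag{1}$$

*Centers:* For an integer $k\ge1$, a *$k$-center* of a node set $X$ is a point $y$ of $T$ such that

- $|yu|\le k/2$ for all $u\in X$, and
- $y$ is a node if $k$ is even and a midpoint if $k$ is odd.

For odd $k$ this says that each node of $X$ is within $\lfloor k/2\rfloor$ of the nearer end of the edge $y$, which is the usual condition for a central edge. A *secondary center* $c$ is a $D$-center of $V$, and a *primary center* $c'$ is a $D'$-center of $V'$.

We do not require $c'$ to lie in $T'$. The proof of Lemma 2a in [3] does not either: it accepts a node of $T$ as a center of $T'$ on the basis of its distances alone. Section 2.3 shows that the bound would otherwise be false.

*Distance and central path:* As in [3], $d_{cc'}$ is the least distance between a node of $c$ and a node of $c'$. The *central path* is the smallest path of $T$ containing both centers, with central edges included in full. We denote its length by $\ell_{cc'}$. Let $s\in\{0,\frac12,1\}$ be half the number of odd values among $D$ and $D'$. If $c\ne c'$, then $[c,c']$ contains exactly one half of each central edge, so

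$$d_{cc'}=|cc'|-s,\qquad \ell_{cc'}=|cc'|+s. \tag{2}$$

### 2.1 The Upper Bound on the Distance Between the Centers

**Proposition 1** *A secondary center exists, and for every secondary center $c$ there is a primary center $c'$ in $T$ with $|cc'|\le (D-D')/2$. This pair satisfies*

$$d_{cc'}\le\lfloor D/2\rfloor-\lceil D'/2\rceil,\qquad \ell_{cc'}\le\lceil D/2\rceil-\lfloor D'/2\rfloor. \tag{3}$$

Both centers come from the following lemma.

**Lemma 1** *Let $k\ge1$ be an integer and $X$ a nonempty set of nodes with pairwise distances at most $k$. Let $x$ be any point, and let $w\in X$ be farthest from $x$. Then $X$ has a $k$-center $y$ with*

$$|xy|\le\max\{1/2,\ |xw|-k/2\}.$$

*Proof* If $|xw|<k/2$, then $|xw|\le k/2-1/2$. Every point within $1/2$ of $x$ is then within $k/2$ of all nodes of $X$. These points include both a node and a midpoint, so one of them is a $k$-center.

Otherwise let $y$ be the point of $[x,w]$ with $|yw|=k/2$. It is of the required kind because $w$ is a node, and $|xy|=|xw|-k/2$. For any $u\in X$, (1) places $y$ on $[x,u]$ or on $[u,w]$. Accordingly,

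$$|yu|=|xu|-|xy|\le|xw|-|xy|=k/2\qquad\text{or}\qquad |yu|=|uw|-|yw|\le k-k/2=k/2.$$

Hence $y$ is a $k$-center. □

*Proof of Proposition 1* Lemma 1 with $X=V$ and $k=D$ shows that a secondary center exists. Let $c$ be any such center. Every node of $V'$ is within $D/2$ of $c$, so Lemma 1 with $X=V'$, $k=D'$ and $x=c$ gives a primary center $c'$ with

$$|cc'|\le\max\{1/2,\ D/2-D'/2\}=(D-D')/2.$$

If $c\neq c'$, substituting this into (2) gives (3). If $c=c'$, then $d_{cc'}=0$ and $\ell_{cc'}\le1$, and (3) holds because $D>D'$. □

The bounds are attained for all $D>D'$. Let $T$ be the path $0,1,\dots,D$ and $T'$ the subpath $0,1,\dots,D'$. The only centers are the points at positions $D/2$ and $D'/2$, and (2) gives equality in (3).

### 2.2 Closest Pairs of Centers

Two centers *coincide* if they are equal or one is an end node of the other, that is, if $|cc'|\le1/2$. We write $v-c-c'-w$ if $[v,w]$ passes through $c$ and then through $c'$. The next statement is Proposition 2 of [3].

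**Proposition 2** *Suppose that no secondary center coincides with a primary center. Then a pair of centers $(c,c')$ minimizes $\ell_{cc'}$ if and only if there are nodes $v\in V$ and $w\in V'$ with*

$$v-c-c'-w,\qquad |vc|=D/2,\qquad |c'w|=D'/2.$$

Such nodes are necessarily distinct, and they are farthest from $c$ in $V$ and from $c'$ in $V'$, respectively. When distances to an edge are measured to its nearer end, as in [3], the two values become $\lfloor D/2\rfloor$ and $\lfloor D'/2\rfloor$.

*Proof* By (2), minimizing $\ell_{cc'}$ is the same as minimizing $|cc'|$.

$\Rightarrow$: Let $w\in V'$ be farthest from $c$. By minimality, every primary center is at distance at least $|cc'|>1/2$ from $c$. Lemma 1 therefore gives the first inequality in

$$|cc'|+D'/2\le|cw|\le|cc'|+|c'w|\le|cc'|+D'/2.$$

Equality holds throughout, so $c'\in[c,w]$ and $|c'w|=D'/2$. The same argument with $X=V$, $k=D$ and $x=c'$ gives $v\in V$ with $c\in[v,c']$ and $|vc|=D/2$. Since $c\ne c'$, the walk formed by $[v,c]$, $[c,c']$ and $[c',w]$ never reverses direction. In a tree such a walk is a path.

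$\Leftarrow$: Every pair of centers $(b,b')$ satisfies

$$D/2+|cc'|+D'/2=|vw|\le|vb|+|bb'|+|b'w|\le D/2+|bb'|+D'/2,$$

so $|cc'|\le|bb'|$. □

### 2.3 Primary Centers Inside the Steiner Tree

If $T'$ is held fixed and must contain its center, the distance bound can fail. Let $T$ be the path $0,1,\dots,6$, let $P=V'=\{0,1\}$, and take $D=6$ and $D'=4$. The only secondary center is node 3. Its distance from $T'$ is 2, whereas the bound is 1. Our proof selects node 2 as the primary center.

This does not affect the 2-DMSTP, because the cost of a solution depends only on $T$ and part (a) below lets us enlarge $T'$. Part (b) shows that, even for fixed $T'$, the only obstruction is the one in the example: $T'$ has no point of the required kind close enough to $c$.

**Proposition 3** *Let $(c,c')$ be a pair of centers with $|cc'|\le(D-D')/2$.*

*(a) There is a feasible solution $(T,T'')$ with $T'\subseteq T''$ whose Steiner tree contains $c'$ and has $c'$ as a primary center. If $T'$ has diameter exactly $D'$, then $c'$ already lies in $T'$.*

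*(b) $T'$ contains a primary center within $(D-D')/2$ of $c$ if and only if it contains some point $z$ of the same kind as $c'$ with $|cz|\le(D-D')/2$.*

*Proof* (a) The nodes within $D'/2$ of $c'$ induce a subtree $T''$ containing $T'$ and $c'$. Its diameter is at most $D'$ by the triangle inequality. If $u,w\in V'$ satisfy $|uw|=D'$, then $|uc'|+|c'w|\le|uw|$, so $c'\in[u,w]\subseteq T'$.

(b) Necessity is clear. For sufficiency we may assume that $c'$ is outside $T'$. All paths from $c'$ to $T'$ then enter $T'$ at the same node $a$. Let $y$ be the first point of $[a,z]$ of the same kind as $z$. Then $y$ lies in $T'$ and $|ya|\le1/2\le|c'a|$. For every $u\in V'$,

$$|yu|\le|c'a|+|au|=|c'u|\le D'/2,$$

so $y$ is a primary center. Since $y\in[c',z]$, (1) places $y$ on $[c',c]$ or on $[c,z]$. In both cases $|cy|\le(D-D')/2$. □

## 3 Conclusions

Both center theorems of [3] follow, for all parities, from one farthest-node step. The argument uses only pairwise distances and the inclusion $V'\subseteq V$, so it also applies to the multi-level problem suggested in [3]. Let $X_1\supseteq\dots\supseteq X_r$ be nonempty node sets of $T$ whose pairwise distances are bounded by integers $D_1>\dots>D_r\ge1$, respectively. Starting from any $D_1$-center $c_1$ of $X_1$, repeated use of Lemma 1 gives $D_i$-centers $c_i$ of $X_i$ in $T$ with $|c_ic_{i+1}|\le(D_i-D_{i+1})/2$ for all $i<r$.
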